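# Convergence and Cycling in a Class of Algorithms for Total Approximation

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $A$ be an $m\times n$ matrix with $m>n$, and suppose that the system $A\mathbf x\approx\mathbf b$ has errors in $\mathbf b$ and in all but the first $l$ columns of $A$. A total approximation is obtained from the smallest change in these data which makes the system consistent. For an important family of matrix norms this leads (see [17]) to the problem

$$\text{minimize } F(\mathbf v)=\|Z\mathbf v\|_p^p\quad\text{subject to}\quad \nu(\mathbf v)=\Big(\sum_{j=l+1}^{n+1}|v_j|^q\Big)^{1/q}=1, \tag{1.1}$$

where $Z=[A\,\vdots\,\mathbf b]$ and $1<p,q<\infty$. Total $l_p$ approximation is the case $1/p+1/q=1$, and orthogonal $l_p$ approximation is the case $q=2$.

Let $S$ be the feasible set, and let $\phi(\mathbf v)$ and $\psi(\mathbf r)$ be the gradients of $\nu(\mathbf v)^q/q$ and $\|\mathbf r\|_p^p/p$. A point $\mathbf v\in S$ is *stationary* if

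$$Z^{\mathrm T}\psi(Z\mathbf v)=F(\mathbf v)\,\phi(\mathbf v). \tag{1.2}$$

Extending a method of Späth [16], Watson [17] studied algorithms which replace both functions in (1.1) by weighted sums of squares, and apply $k$ steps of the power method before the weights are renewed. His global results are as follows.

**Theorem 1** [17, Theorems 4 and 5]. *Let $1<p\le2$. Suppose that $k=1$, or that $q\ge2$ and inequality* (2.3) *below holds at each iteration. Then $F$ decreases strictly at every non-stationary iterate, and those limit points at which the weights are finite are stationary.*

This does not assert that the iterates converge. When $p<2$ it says nothing about limit points with a zero residual, where a weight is infinite. It also covers $k>1$ only in part, and [17] closes with the question of global convergence for such $k$.

These matters are settled here for $1<p\le2$. It is assumed throughout that $Z$ has rank $n+1$. As in [17], the convergence statements concern sequences which are *defined*, meaning that no iterate itself produces an infinite weight. The results are the following.

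(a) If $1<p\le2$, and $k=1$ or $q\ge2$, then the whole sequence converges, with finite length, to a stationary point. Neither (2.3) nor any condition on the limit is needed. A modified inner iteration, using the same matrix factorization, has this property for $1<p\le 2$ and all $k$ and $q$ (Theorem 2).

(b) If $1<p<2$, and $k=1$ or $q\ge2$, then for almost all $Z$ and almost all starting points Watson's sequence is defined and converges linearly to a strict local minimum (Theorem 3).

(c) If $1<p<3$, $1<q<2$, $k\ge2$ and $n\ge l+4$, then for an open set of matrices $Z$ Watson's algorithm has an attracting cycle of two non-stationary points (Theorem 4). The condition "$k=1$ or $q\ge2$" in (a) is therefore exact.

The closest later results appear to be these. For subspace fitting with smoothed weights, Lerman and Maunu [13] prove that the iterates either converge to a stationary point of the smoothed problem or accumulate on a continuum of such points. Lerman, Li, Maunu and Zhang [12] obtain linear convergence for $p=1$, using variable smoothing and conditions on the data. For related nonlinear eigenproblems, Hein and Bühler [8] and Bai and Lu [3] prove monotonicity and stationarity of limit points. The general convergence theorems for descent methods [1, 2] compare gradients and steps in a fixed norm. They do not apply directly here, because the weights need not remain bounded. For ordinary $l_p$ approximation with $1<p<2$, the local rate $2-p$ is due to Wolfe [18].

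The algorithms are defined in Section 2, and the local facts needed for (b) are collected in Section 3. Section 4 contains the proofs of (a) and (b), and Section 5 that of (c).

## 2. The Algorithms

Let $\mathbf z_j^{\mathrm T}$ be the rows of $Z$. With the convention $0^0=1$, put

$$J(\mathbf v)=\sum_{j=1}^m|\mathbf z_j^{\mathrm T}\mathbf v|^{p-2}\mathbf z_j\mathbf z_j^{\mathrm T},\qquad C(\mathbf v)=\operatorname{diag}\{0,\dots,0,|v_{l+1}|^{q-2},\dots,|v_{n+1}|^{q-2}\},$$

and $Q(\mathbf v)=J(\mathbf v)^{-1}C(\mathbf v)$. Where these matrices exist,

$$J(\mathbf v)\mathbf v=Z^{\mathrm T}\psi(Z\mathbf v),\qquad \mathbf v^{\mathrm T}J(\mathbf v)\mathbf v=F(\mathbf v),\qquad C(\mathbf v)\mathbf v=\phi(\mathbf v),$$

and $J(\mathbf v)$ is positive definite if $p\le2$.

Fix $k\ge1$. Given $\mathbf v\in S$, set $\mathbf d_0=\mathbf v$. *Algorithm A*, which is iteration (2.8) of [17], solves

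$$J(\mathbf v)\mathbf d_j=C(\mathbf v)\mathbf d_{j-1},\qquad j=1,\dots,k. \tag{2.1}$$

*Algorithm B* solves instead

$$J(\mathbf v)\mathbf d_j=\phi(\mathbf d_{j-1}),\qquad j=1,\dots,k, \tag{2.2}$$

which is a nonlinear power iteration of the kind used in [5, 8]. In both cases the next point is $\mathbf v^+=\mathbf d_k/\nu(\mathbf d_k)$, and repetition gives a sequence $\{\mathbf v^{(i)}\}$ in $S$. The two algorithms agree when $k=1$.

The normalization is always possible. Indeed, a non-zero right-hand side in (2.1) or (2.2) has positive inner product with $\mathbf d_j$, so that $\nu(\mathbf d_j)>0$ and the next right-hand side is non-zero. A stationary point at which the iteration is defined is a fixed point.

The extra hypothesis in Theorem 1, which is (4.9) of [17], reads

$$\frac{\mathbf d_k^{\mathrm T}C(\mathbf v)\mathbf d_k}{\mathbf d_k^{\mathrm T}J(\mathbf v)\mathbf d_k}>\frac1{F(\mathbf v)}. \tag{2.3}$$

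By the familiar monotonicity of Rayleigh quotients in the power method, Algorithm A satisfies it at every non-stationary point. To see this, put $\kappa_j=\mathbf v^{\mathrm T}JQ^j\mathbf v$. The matrix $Q$ is self-adjoint and positive semi-definite in the inner product defined by $J$, and $\kappa_1=1$. Hence $\kappa_j>0$ and $\kappa_j^2\le\kappa_{j-1}\kappa_{j+1}$, with equality for $j=1$ only if $\mathbf v$ is stationary. The two sides of (2.3) are $\kappa_{2k+1}/\kappa_{2k}$ and $\kappa_1/\kappa_0$. In particular, (2.3) holds along the cycles of Section 5.

## 3. Local Convergence Analysis

In this section Algorithm A is used, $1<p<2$, and either $k=1$ or $q\ge2$. Write $T_Z(\mathbf v)=\mathbf v^+$. A point $\mathbf v$, or a pair $(Z,\mathbf v)$, is called *regular* if $v_{l+1},\dots,v_{n+1}$ and all components of $Z\mathbf v$ are non-zero. A regular stationary point is *non-degenerate* if the Hessian of $F$ on $S$ is non-singular there.

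At a regular stationary point, the tangent space $\{\mathbf h:\phi(\mathbf v)^{\mathrm T}\mathbf h=0\}$ is the $J$-orthogonal complement of $\mathbf v$, and so is invariant under $F(\mathbf v)Q(\mathbf v)$. Let $w_1,\dots,w_n\ge0$ be the eigenvalues of this matrix on that space. The following is essentially contained in [17, Section 3].

**Lemma 1.** *At a regular stationary point, the derivative of $T_Z$ has eigenvalues $\mu(w_1),\dots,\mu(w_n)$, where*

$$\mu(w)=1+\big((q-1)w-(p-1)\big)(1+w+\dots+w^{k-1})\ \ge\ 2-p. \tag{3.1}$$

*The point is non-degenerate if and only if none of these equals $1$. It is a strict local minimum if all are less than $1$.*

*Proof.* Multiply the right-hand side of (2.1) by the constant $F(\mathbf v)$, so that every $\mathbf d_j$ equals $\mathbf v$ at the stationary point. Differentiation along a tangent eigenvector $\mathbf h$ with eigenvalue $w$ gives

$$(p-2)J\mathbf h+J\mathbf d_j'=F(\mathbf v)\big((q-2)C\mathbf h+C\mathbf d_{j-1}'\big).$$

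Thus $\mathbf d_j'=\mu_j\mathbf h$, where $\mu_0=1$ and $\mu_j=w\mu_{j-1}+(q-2)w+2-p$. Normalization leaves tangent vectors unchanged to first order. The recurrence gives $\mu_k=\mu(w)$, and shows that $\mu_k\ge2-p$ if $k=1$ or $q\ge2$.

The Hessian of the Lagrangian is $p\big((p-1)J-(q-1)F(\mathbf v)C\big)$. In a $J$-orthonormal basis of tangent eigenvectors it is diagonal, and its entries have the signs of $1-\mu(w_j)$. ∎

In what follows, "almost all" refers to Lebesgue measure for matrices and to surface measure on $S$.

**Lemma 2.** *For almost all $Z$,*

(i) *the set of regular points which $T_Z$ maps into any given null set is null;*

(ii) *the stationary points are regular, non-degenerate, and at most countable in number.*

*Proof.* By radial projection, identify $S$ with an open subset of full measure of the Euclidean unit sphere.

(i) The Jacobian determinant of $T_Z$ at $\mathbf v$ is analytic on the open set $\Omega$ of regular pairs with $Z$ of full rank. Given such a pair, with $\mathbf v\in S$, put

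$$\mathbf g=Z^{\mathrm T}\psi(Z\mathbf v)-F(\mathbf v)\phi(\mathbf v),\qquad Z_t=Z\big(I-t\,\mathbf v\mathbf g^{\mathrm T}/F(\mathbf v)\big).$$

Since $\mathbf g^{\mathrm T}\mathbf v=0$, the matrix $Z_t$ has full rank and $Z_t\mathbf v=Z\mathbf v$. So $(Z_t,\mathbf v)$ remains in $\Omega$. Also $Z_t^{\mathrm T}\psi(Z_t\mathbf v)=Z^{\mathrm T}\psi(Z\mathbf v)-t\mathbf g$, so that $\mathbf v$ is stationary for $Z_1$.

By Lemma 1, every component of $\Omega$ therefore contains a point at which the determinant is non-zero. By analyticity its zero set is null. Fubini's theorem shows that, for almost all $Z$, the map $T_Z$ is a local diffeomorphism outside a null set. This gives (i).

(ii) The stationary points are the critical points of $R=F/\nu^p$ on the sphere. For the moment allow matrices of any size and rank. At a regular pair, let $\mathbf h^{\mathrm T}\mathbf v=0$ and replace $Z$ by $Z+t(Z\mathbf v)\mathbf h^{\mathrm T}$. This preserves $Z\mathbf v$ and adds $tpR(\mathbf v)\mathbf h$ to $\nabla R(\mathbf v)$. So the derivative of $\nabla R(\mathbf v)$ with respect to $Z$ maps onto the tangent space of the sphere. By the parametric transversality theorem [7, Chap. 2], for almost all matrices the regular critical points are non-degenerate. They are then isolated, and so at most countable.

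Now let $Z$ have full rank and a stationary point $\mathbf v$ which is not regular. Delete the rows with $\mathbf z_j^{\mathrm T}\mathbf v=0$, and the columns $j>l$ with $v_j=0$. What remains is a matrix $Z'$ with a regular critical point $\mathbf v'$. Any deleted row, restricted to the retained columns, is orthogonal to $\mathbf v'\neq\mathbf 0$. By (1.2), any deleted column, restricted to the retained rows, is orthogonal to $\psi(Z'\mathbf v')\ne\mathbf 0$.

For almost all $Z'$ there are only countably many possible $\mathbf v'$, so the entries of $Z$ outside $Z'$ must lie in a countable union of hyperplanes. There are finitely many patterns of deletion, and Fubini's theorem shows that such $Z$ form a null set. ∎

## 4. Global Convergence Analysis

The hypothesis for this section is

**(H)** $1<p\le2$, and either Algorithm B is used, or Algorithm A is used with $k=1$ or $q\ge2$.

Let $\mathbf v\in S$ be such that $J=J(\mathbf v)$ exists. Write $\|\mathbf u\|_{\mathbf v}^2=\mathbf u^{\mathrm T}J\mathbf u$, and define

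$$\mathbf e=\frac{J^{-1}\phi(\mathbf v)}{\phi(\mathbf v)^{\mathrm T}J^{-1}\phi(\mathbf v)},\qquad s(\mathbf v)=\|\mathbf v-\mathbf e\|_{\mathbf v}.$$

Then $s(\mathbf v)=0$ exactly when $\mathbf v$ is stationary. If $\phi(\mathbf v)^{\mathrm T}\mathbf h=0$, then

$$|\nabla F(\mathbf v)^{\mathrm T}\mathbf h|=p\,|(\mathbf v-\mathbf e)^{\mathrm T}J\mathbf h|\le p\,s(\mathbf v)\|\mathbf h\|_{\mathbf v}. \tag{4.1}$$

The first lemma shows that the decrease in $F$ controls both $s(\mathbf v)$ and the whole inner iteration.

**Lemma 3.** *Assume* (H), *and let $\Delta=\|\mathbf v\|_{\mathbf v}^2-\|\mathbf v^+\|_{\mathbf v}^2$. Then*

$$s(\mathbf v)^2\le\Delta\le\frac2p\big(F(\mathbf v)-F(\mathbf v^+)\big). \tag{4.2}$$

*Further, there are positive multiples $\mathbf u_j$ of $\mathbf d_j$, $0\le j\le k$, such that, with $\mathbf u_{k+1}=\mathbf v^+$,*

$$\|\mathbf u_j-\mathbf v\|_{\mathbf v}^2\le(k+1)\Delta,\qquad 0\le j\le k+1. \tag{4.3}$$

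*Proof.* For Algorithm B, which includes the case $k=1$, put $N=\nu$ and $g=\phi$. For Algorithm A with $q\ge2$, put $N(\mathbf u)=(\mathbf u^{\mathrm T}C(\mathbf v)\mathbf u)^{1/2}$ and $g(\mathbf u)=C(\mathbf v)\mathbf u$. In both cases $N(\mathbf v)=1$ and $g(\mathbf v)=\phi(\mathbf v)$. Hölder's inequality shows that $N\le\nu$ and that, whenever $N(\mathbf u)=1$,

$$g(\mathbf u)^{\mathrm T}\mathbf u=1,\qquad g(\mathbf u)^{\mathrm T}\mathbf x\le N(\mathbf x)\quad\text{for all }\mathbf x.$$

Put $\mathbf u_j=\mathbf d_j/N(\mathbf d_j)$. For $j<k$ let

$$\mathbf e_j=\frac{J^{-1}g(\mathbf u_j)}{g(\mathbf u_j)^{\mathrm T}J^{-1}g(\mathbf u_j)},$$

which is a positive multiple of $\mathbf d_{j+1}$. Since $g(\mathbf u_j)^{\mathrm T}\mathbf e_j=1$, the vector $\mathbf u_j-\mathbf e_j$ is $J$-orthogonal to $\mathbf e_j$, and $N(\mathbf e_j)\ge1$. Thus $\mathbf u_{j+1}=t\mathbf e_j$ with $0<t\le1$. The orthogonality and this last relation also hold for $j=k$ with $\mathbf e_k=\mathbf u_k$, because $\nu(\mathbf u_k)\ge1$. Using $(1-t)^2\le1-t^2$,

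$$\|\mathbf u_j-\mathbf u_{j+1}\|_{\mathbf v}^2=\|\mathbf u_j-\mathbf e_j\|_{\mathbf v}^2+(1-t)^2\|\mathbf e_j\|_{\mathbf v}^2\le\|\mathbf u_j\|_{\mathbf v}^2-\|\mathbf u_{j+1}\|_{\mathbf v}^2$$

for $0\le j\le k$. The right-hand sides sum to $\Delta$, and (4.3) follows by the Cauchy–Schwarz inequality.

Since $\mathbf e_0=\mathbf e$ and $\|\mathbf v^+\|_{\mathbf v}\le\|\mathbf u_1\|_{\mathbf v}\le\|\mathbf e\|_{\mathbf v}$, one has $s(\mathbf v)^2=\|\mathbf v\|_{\mathbf v}^2-\|\mathbf e\|_{\mathbf v}^2\le\Delta$. Finally, as in [17, Lemma 2], concavity of $t^{p/2}$ gives

$$|a|^p\le|b|^p+\tfrac12p|b|^{p-2}(a^2-b^2).$$

Taking $a=\mathbf z_j^{\mathrm T}\mathbf v^+$ and $b=\mathbf z_j^{\mathrm T}\mathbf v$, and summing over $j$, completes (4.2). ∎

The next result is a gradient inequality of the type established by Kurdyka [10], stated in the singular metric $J(\mathbf v)$. Call a set or function *definable* if it is first-order definable in the real field with the power functions $t^\alpha$ ($t>0$, $\alpha\in R$). This structure is o-minimal and polynomially bounded [14], and so the following facts hold [6, Section 4].

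1. A definable subset of $R$ is a finite union of points and intervals.
2. A definable family of non-empty sets has a definable selection.
3. A definable real function on $(0,\varepsilon)$ is $C^1$ and monotone near $0$. It either vanishes near $0$ or is asymptotic to $at^\alpha$ for some $a\ne0$ and $\alpha\in R$.

**Lemma 4.** *Let $1<p\le2$ and $F^*\in R$. There exist $c,\varepsilon>0$ and $\theta\in(\frac12,1)$ such that*

$$s(\mathbf v)\ge c\,(F(\mathbf v)-F^*)^\theta$$

*whenever $\mathbf v\in S$, $J(\mathbf v)$ exists, and $0<F(\mathbf v)-F^*<\varepsilon$.*

*Proof.* Let $U_t$ consist of those $\mathbf v\in S$ for which $J(\mathbf v)$ exists and $F(\mathbf v)=F^*+t$. Either $U_t$ is empty for all small $t>0$, and there is nothing to prove, or it is non-empty for all small $t>0$. In the second case let $\sigma(t)=\inf_{U_t}s$, and choose a definable $\gamma(t)\in U_t$ with $s(\gamma(t))\le\sigma(t)+t$.

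For small $t$ the curve $\gamma$ is $C^1$, and $\phi(\gamma)^{\mathrm T}\gamma'=0$. With $L(t)=\|\gamma'(t)\|_{\gamma(t)}$, inequality (4.1) gives

$$1=\frac{d}{dt}F(\gamma(t))\le p\,(\sigma(t)+t)L(t). \tag{4.4}$$

Put $r_j(t)=\mathbf z_j^{\mathrm T}\gamma(t)$. Then

$$L(t)\le\sum_{j=1}^m|r_j(t)|^{p/2-1}|r_j'(t)|.$$

Each $r_j$ is bounded and monotone near $0$, and $|r|^{p/2-1}$ is locally integrable on $R$. Hence $L$ is integrable near $0$. Being positive and definable, it is asymptotic to $at^\alpha$ with $\alpha>-1$. So $L(t)\le Kt^{-\theta}$ for small $t$, with some $K$ and some $\theta\in(\frac12,1)$. Now (4.4) gives $\sigma(t)\ge t^\theta/(pK)-t$, and the result follows. ∎

It will also be necessary to pass to the limit in the linear equations when some weights tend to infinity. For this a known bound is used [4]. If $M$ has full column rank and all $\omega_j>0$, then the minimizer of $\sum_j\omega_j(M\mathbf y-\mathbf a)_j^2$ is

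$$\mathbf y=\frac{\sum_B\omega_B(\det M_B)^2M_B^{-1}\mathbf a_B}{\sum_B\omega_B(\det M_B)^2},\qquad \omega_B=\prod_{j\in B}\omega_j. \tag{4.5}$$

Here $B$ runs over the sets of rows giving non-singular square submatrices $M_B$. The formula follows from Cramer's rule and the Cauchy–Binet formula, and it bounds $\mathbf y$ independently of the weights.

The next proof shows that a wrong limit would repel the iterates. An idea of this kind was used by Kuhn [9] for the Fermat problem. Here several dependent residuals may tend to zero at unrelated rates, and the difficulty is to find a quantity which is forced to grow.

**Lemma 5.** *Let $1<p\le2$. Let $\mathbf v^{(i)}\to\mathbf v^*$ be any sequence for which every $J(\mathbf v^{(i)})$ exists and $J(\mathbf v^{(i)})\mathbf v^{(i+1)}\to\mathbf y$. Then $\mathbf y=Z^{\mathrm T}\psi(Z\mathbf v^*)$.*

*Proof.* This is clear for $p=2$, so let $p<2$. Define

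$$I=\{j:\mathbf z_j^{\mathrm T}\mathbf v^*=0\},\qquad X=\operatorname{span}\{\mathbf z_j:j\in I\},\qquad H_i=\sum_{j\in I}|\mathbf z_j^{\mathrm T}\mathbf v^{(i)}|^{p-2}\mathbf z_j\mathbf z_j^{\mathrm T}.$$

The weights with $j\notin I$ converge, and therefore

$$\boldsymbol\eta_i:=H_i\mathbf v^{(i+1)}\to\boldsymbol\eta:=\mathbf y-Z^{\mathrm T}\psi(Z\mathbf v^*).$$

All these vectors lie in $X$. Suppose that $\boldsymbol\eta\ne\mathbf 0$.

Let $\mathbf x_i$ minimize $\mathbf x^{\mathrm T}H_i\mathbf x$ over $\{\mathbf x\in X:\boldsymbol\eta^{\mathrm T}\mathbf x=1\}$, and let $h_i>0$ be the minimum. Then $H_i\mathbf x_i=h_i\boldsymbol\eta$. The affine set does not depend on $i$, and $\mathbf x\mapsto(\mathbf z_j^{\mathrm T}\mathbf x)_{j\in I}$ is injective on $X$. After parametrizing the set, (4.5) shows that $\{\mathbf x_i\}$ is bounded. Consequently

$$h_i\,\boldsymbol\eta^{\mathrm T}\mathbf v^{(i+1)}=\mathbf x_i^{\mathrm T}\boldsymbol\eta_i=1+\mathbf x_i^{\mathrm T}(\boldsymbol\eta_i-\boldsymbol\eta)\to1. \tag{4.6}$$

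Let $\varepsilon_i$ be the least $\varepsilon$ for which

$$\boldsymbol\eta\in\operatorname{span}\{\mathbf z_j:j\in I,\ |\mathbf z_j^{\mathrm T}\mathbf v^{(i)}|\le\varepsilon\}.$$

Then $\varepsilon_i>0$, since no residual of $\mathbf v^{(i)}$ vanishes, and $\varepsilon_i\to0$.

For each $B\subseteq I$ with $\boldsymbol\eta\in\operatorname{span}\{\mathbf z_j:j\in B\}$, fix one representation of $\boldsymbol\eta$ in terms of these vectors. There are finitely many such $B$, so for a constant $K_1$,

$$|\boldsymbol\eta^{\mathrm T}\mathbf v^{(i+1)}|\le K_1\varepsilon_{i+1}.$$

For each of the other sets $B\subseteq I$, fix $\mathbf x_B\in X$ with $\boldsymbol\eta^{\mathrm T}\mathbf x_B=1$ and $\mathbf z_j^{\mathrm T}\mathbf x_B=0$ for $j\in B$. The set $B=\{j\in I:|\mathbf z_j^{\mathrm T}\mathbf v^{(i)}|<\varepsilon_i\}$ is of this second kind. So for a constant $K_2$,

$$h_i\le\mathbf x_B^{\mathrm T}H_i\mathbf x_B\le K_2\varepsilon_i^{p-2}.$$

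By (4.6), for all large $i$,

$$\frac{\varepsilon_{i+1}}{\varepsilon_i}\ge\frac{\varepsilon_i^{1-p}}{2K_1K_2}.$$

Since $p>1$, the right-hand side tends to infinity. This contradicts $\varepsilon_i\to0$. ∎

**Theorem 2.** *Assume* (H), *and let $\mathbf v^{(0)}\in S$ be any point from which the sequence is defined. Then*

(i) *$F(\mathbf v^{(i+1)})<F(\mathbf v^{(i)})$ for each non-stationary $\mathbf v^{(i)}$;*

(ii) *$\sum_i\|\mathbf v^{(i+1)}-\mathbf v^{(i)}\|_2<\infty$, and the limit $\mathbf v^*$ satisfies $\|\mathbf v^{(i)}-\mathbf v^*\|_2=O(i^{-\beta})$ for some $\beta>0$;*

(iii) *$\mathbf v^*$ is a stationary point of* (1.1), *whether or not $J(\mathbf v^*)$ and $C(\mathbf v^*)$ exist.*

*Proof.* Part (i) follows from (4.2). Let $F^*=\lim F(\mathbf v^{(i)})$ and $a_i=F(\mathbf v^{(i)})-F^*$, and let $\Delta_i$ be the value of $\Delta$ at $\mathbf v^{(i)}$. If some $a_i=0$, then $\mathbf v^{(i)}$ is stationary and the sequence is constant from there on. So let all $a_i>0$.

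Every residual is bounded in modulus by $F(\mathbf v^{(0)})^{1/p}$. Hence

$$J(\mathbf v^{(i)})-F(\mathbf v^{(0)})^{(p-2)/p}Z^{\mathrm T}Z$$

is positive semi-definite. As $Z$ has full rank, (4.3) gives a constant $K_1$ such that the vectors of Lemma 3 satisfy

$$\|\mathbf u_j^{(i)}-\mathbf v^{(i)}\|_2\le K_1\Delta_i^{1/2},\qquad 0\le j\le k+1. \tag{4.7}$$

For large $i$, (4.2) and Lemma 4 give

$$a_i-a_{i+1}\ge\tfrac12p\,\Delta_i\ge\tfrac12pc\,a_i^\theta\Delta_i^{1/2}\ge\tfrac12pc^2a_i^{2\theta}. \tag{4.8}$$

By concavity of $t^{1-\theta}$,

$$a_i^{1-\theta}-a_{i+1}^{1-\theta}\ge(1-\theta)a_i^{-\theta}(a_i-a_{i+1})\ge\tfrac12pc(1-\theta)\Delta_i^{1/2}.$$

Summing, as in the standard argument [1, 2], and using (4.7),

$$\sum_{j\ge i}\|\mathbf v^{(j+1)}-\mathbf v^{(j)}\|_2=O(a_i^{1-\theta}).$$

By convexity of $t^{1-2\theta}$ and (4.8),

$$a_{i+1}^{1-2\theta}-a_i^{1-2\theta}\ge\tfrac12pc^2(2\theta-1).$$

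Thus $a_i=O(i^{-1/(2\theta-1)})$, and (ii) holds with $\beta=(1-\theta)/(2\theta-1)$.

The last inner equation can be written

$$J(\mathbf v^{(i)})\mathbf v^{(i+1)}=\lambda_i\mathbf g_i,$$

where $\mathbf g_i=\phi(\mathbf u_{k-1}^{(i)})$ for Algorithm B (or $k=1$), and $\mathbf g_i=C(\mathbf v^{(i)})\mathbf u_{k-1}^{(i)}$ for Algorithm A with $q\ge2$. By (4.7), $\mathbf u_{k-1}^{(i)}\to\mathbf v^*$. The function $\phi$ is continuous everywhere, and so is $C$ when $q\ge2$. Hence $\mathbf g_i\to\phi(\mathbf v^*)$ and $\mathbf g_i^{\mathrm T}\mathbf v^{(i+1)}\to1$. Also

$$\lambda_i\,\mathbf g_i^{\mathrm T}\mathbf v^{(i+1)}=F(\mathbf v^{(i)})-\Delta_i\to F(\mathbf v^*).$$

It follows that $J(\mathbf v^{(i)})\mathbf v^{(i+1)}\to F(\mathbf v^*)\phi(\mathbf v^*)$, and Lemma 5 gives (1.2). ∎

The proof is unchanged if the number of inner steps varies with $i$ but remains bounded.

For typical data more can be said. Saddle points are excluded by the stable manifold argument of Lee et al. [11], with Lemma 2(i) in place of their assumption that the Jacobian is everywhere non-singular.

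**Theorem 3.** *Let $1<p<2$, and let Algorithm A be used with $k=1$ or $q\ge2$. Then for almost all $Z$, and for almost all $\mathbf v^{(0)}\in S$, the sequence is defined and converges to a strict local minimum $\mathbf v^*$ of* (1.1). *Moreover*

$$\limsup_{i\to\infty}\|\mathbf v^{(i)}-\mathbf v^*\|_2^{1/i}\le\max_j\mu(w_j)<1,$$

*where $\mu$ is given by* (3.1) *and the $w_j$ are evaluated at $\mathbf v^*$.*

*Proof.* Let $Z$ have full rank, no zero row, and the properties in Lemma 2. The points which are not regular form a null set. By repeated use of Lemma 2(i), almost every starting point gives a sequence of regular points. By Theorem 2 and Lemma 2(ii), such a sequence converges to one of countably many regular, non-degenerate stationary points.

At each of these $T_Z$ is a local diffeomorphism, by Lemma 1. Suppose that some $\mu(w_j)>1$. The centre-stable manifold theorem [15, Theorem III.7] then provides a neighbourhood such that the points whose forward orbits remain in it lie on a $C^1$ submanifold of positive codimension. Every sequence converging to this stationary point eventually lies in that null set. By Lemma 2(i), the corresponding starting points form a null set.

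Discard these countably many null sets. At any remaining limit, all $\mu(w_j)$ lie in $[2-p,1)$, and the limit is a strict local minimum by Lemma 1. The derivative of $T_Z$ there has spectral radius $\max_j\mu(w_j)$, which gives the stated rate. ∎

## 5. Failure of Global Convergence

The inequality $N\le\nu$ in Lemma 3 is lost when Algorithm A is used with $q<2$ and $k\ge2$. It will now be shown that convergence is lost as well.

It is simplest to work with residuals. For a matrix $Y$, and a vector $\mathbf r$ such that neither $\mathbf r$ nor $Y\mathbf r$ has a zero component, put

$$\mathbf r^+=(PY^{\mathrm T}\Gamma Y)^k\mathbf r,\qquad P=\operatorname{diag}\{|r_j|^{2-p}\},\quad\Gamma=\operatorname{diag}\{|(Y\mathbf r)_j|^{q-2}\}. \tag{5.1}$$

Suppose that $Z$ is square, that $Y$ consists of the last $n'=n+1-l$ rows of $Z^{-1}$, and that $\mathbf r=Z\mathbf v$. Then $ZQ(\mathbf v)Z^{-1}=PY^{\mathrm T}\Gamma Y$, so (5.1) is Algorithm A, apart from a positive scale factor. A cycle is first constructed for a matrix $Y$ with only two columns, and the missing columns are supplied afterwards.

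**Lemma 6.** *Let $p>1$, $1<q<2$, $k\ge2$, $n'\ge5$, and $a=\frac12$. There is an $n'\times2$ matrix $W$ of rank $2$ with the following property. For $Y=W$ and $\mathbf r=(1,x)^{\mathrm T}$ with $x$ near $\pm a$, the map* (5.1) *is defined, $r_1^+>0$, and $f(x)=r_2^+/r_1^+$ satisfies*

$$f(\pm a)=\mp a,\qquad|f'(\pm a)|<1.$$

*Proof.* Let $c>0$ and $b$ be parameters, and let $\delta>0$ be small. Take $n'-4$ rows of $W$ equal to $(n'-4)^{-1/q}(1,0)$. The other four rows are

$$\lambda_\pm\big(-(a\pm\delta),\,1\big),\qquad\lambda_\pm\big(a\pm\delta,\,1\big),\qquad\text{where }\lambda_\pm>0,\quad\lambda_\pm^q=\tfrac12\delta^{2-q}(c\pm b\delta).$$

Write $E_0=\operatorname{diag}\{1,0\}$ and $E(\xi)=(-\xi,1)^{\mathrm T}(-\xi,1)$. Then $W^{\mathrm T}\Gamma W$ equals

$$M(x)=E_0+\sum_\pm\lambda_\pm^q\Big(|x-(a\pm\delta)|^{q-2}E(a\pm\delta)+|x+(a\pm\delta)|^{q-2}E\big(-(a\pm\delta)\big)\Big).$$

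With $U=\operatorname{diag}\{1,-1\}$ one has $M(-x)=UM(x)U$. Hence $r_1^+$ is even in $x$ and $f$ is odd, and only $x=a$ need be considered.

At $x=a$, the second terms in the sum and their derivatives are $O(\delta^{2-q})$. The first terms contribute $\frac12\sum_\pm(c\pm b\delta)E(a\pm\delta)$ to $M(a)$, and

$$\frac{2-q}{2\delta}\big((c+b\delta)E(a+\delta)-(c-b\delta)E(a-\delta)\big)$$

to $M'(a)$. Therefore, as $\delta\to0$ with $b$ fixed,

$$M(a)\to M_c:=E_0+cE(a),\qquad M'(a)\to(2-q)\big(bE(a)+cE'(a)\big), \tag{5.2}$$

locally uniformly in $c$.

Let $\Psi(x,M)$ be the ratio of the second component to the first in

$$\big(\operatorname{diag}\{1,|x|^{2-p}\}M\big)^k(1,x)^{\mathrm T},$$

so that $f(x)=\Psi(x,M(x))$. Put $\rho(c)=\Psi(a,M_c)$. Since $M_c(1,a)^{\mathrm T}=(1,0)^{\mathrm T}$, direct multiplication shows that for $x=a$ and $M=M_c$ the $j$th inner vector is a positive multiple of $(1,-t_j)^{\mathrm T}$, where

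$$t_1=0,\qquad t_{j+1}=a^{2-p}\,\frac{c(a+t_j)}{1+ac(a+t_j)}.$$

By induction, $dt_j/dc>0$ for $j\ge2$. As $c$ runs from $0$ to $\infty$, the number $t_k$ therefore increases from $0$ to $a^{1-p}>a$. Since $\rho=-t_k$, there is $c_0>0$ with $\rho(c_0)=-a$ and $\rho'(c_0)<0$.

By (5.2) and the chain rule, uniformly for $c$ near $c_0$,

$$f(a)\to\rho(c),\qquad f'(a)\to\alpha(c)+(2-q)\,b\,\rho'(c),$$

where $\alpha$ is continuous and does not depend on $b$. Fix $b$ so that the second limit vanishes at $c_0$. The intermediate value theorem gives values $c=c(\delta)\to c_0$ for which $f(a)=-a$. For these values $f'(a)\to0$, while $r_1^+$ has a positive limit. Any sufficiently small $\delta$ will serve. ∎

**Theorem 4.** *Let $1<p<3$, $1<q<2$, $k\ge2$, and $m>n\ge l+4$. There is a non-empty open set of $m\times(n+1)$ matrices $Z$ of full rank for which Algorithm A has an attracting cycle of period two, consisting of regular, non-stationary points. For each such $Z$, a non-empty open set of starting points in $S$ gives sequences which are defined, do not converge, and have no stationary limit point.*

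*Proof.* First let $m=n+1$. Take $W$ from Lemma 6, and put $Y=[W\,\vdots\,\varepsilon V]$, where $\varepsilon>0$ and the $n'\times(n-1)$ matrix $V$ are to be chosen. Write

$$\mathbf r=\big(1,\ x,\ \varepsilon^{1/(p-1)}\boldsymbol\sigma\big),\qquad\tau=\varepsilon^{p/(p-1)},$$

and denote the inner vectors of (5.1) by $(\mathbf u_j,\varepsilon^{1/(p-1)}\mathbf s_j)$, with $\mathbf u_0=(1,x)^{\mathrm T}$ and $\mathbf s_0=\boldsymbol\sigma$. The matrix $\Gamma$ is formed from $Y\mathbf r=W\mathbf u_0+\tau V\boldsymbol\sigma$. Since $1+(2-p)/(p-1)=1/(p-1)$, the inner steps are

$$\begin{aligned}
\mathbf y_j&=\Gamma(W\mathbf u_{j-1}+\tau V\mathbf s_{j-1}),\\
\mathbf u_j&=\operatorname{diag}\{1,|x|^{2-p}\}\,W^{\mathrm T}\mathbf y_j,\\
\mathbf s_j&=\operatorname{diag}\{|\sigma_1|^{2-p},\dots,|\sigma_{n-1}|^{2-p}\}\,V^{\mathrm T}\mathbf y_j.
\end{aligned}$$

Division by the first component of $\mathbf u_k$ gives a map of $(x,\boldsymbol\sigma)$. It is analytic in $(x,\boldsymbol\sigma,\tau)$ near any point with $x=\pm a$, $\tau=0$ and all $\sigma_i\ne0$. For $\tau=0$ it reduces to

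$$x^+=f(x),\qquad\sigma_i^+=|\sigma_i|^{2-p}h_i(x),\qquad\mathbf h(x)=V^{\mathrm T}\mathbf y(x). \tag{5.3}$$

Here $\mathbf y(x)=\mathbf y_k/(\mathbf u_k)_1$ is independent of $V$ and $\boldsymbol\sigma$, and is non-zero because $\mathbf u_k\ne\mathbf 0$.

Choose $V$ so that $[W\,\vdots\,V]$ has rank $n'$ and no component of $\mathbf h(\pm a)$ vanishes. This excludes only a proper algebraic set of matrices. Then (5.3) has a cycle $(a,\boldsymbol\sigma)$, $(-a,\bar{\boldsymbol\sigma})$, determined by

$$\bar\sigma_i=|\sigma_i|^{2-p}h_i(a),\qquad\sigma_i=|\bar\sigma_i|^{2-p}h_i(-a).$$

Indeed, these equations prescribe the signs, and the logarithms of the moduli satisfy a linear system with determinant $1-(2-p)^2\ne0$.

At this cycle the Jacobian matrix of the second iterate of (5.3) is triangular. Its diagonal entries are $f'(a)f'(-a)$ and $n-1$ copies of $(2-p)^2$, all of modulus less than $1$. By the implicit function theorem, the cycle persists for small $\tau>0$, with spectral radius still less than $1$.

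Fix such a $\tau$, and hence $\varepsilon$. Place $l$ further rows above $Y$ to form a non-singular matrix, and let $Z$ be its inverse. Algorithm A has an attracting cycle of period two for this $Z$. Its points are regular, since $\mathbf r$ and $Y\mathbf r$ have no zero components.

If $m>n+1$, append $m-n-1$ copies of a row $\kappa\mathbf z^{\mathrm T}$, where $\kappa>0$ and $\mathbf z$ is orthogonal to neither point of the cycle. Near the cycle this changes $J$ and its first derivatives by $O(\kappa^p)$. So for small $\kappa$ a regular attracting cycle remains. The iteration is analytic in $(Z,\mathbf v)$ at regular pairs, and the cycle therefore persists under all small changes in $Z$.

Its points are not stationary, because regular stationary points are fixed. All sequences starting sufficiently near the cycle remain regular and have exactly these two limit points. ∎

**Corollary.** *Let $1<p\le2$, $1<q<\infty$ and $k\ge1$. Every defined sequence of Algorithm A, for every problem* (1.1) *with $Z$ of full rank, converges to a stationary point if and only if $k=1$ or $q\ge2$.*

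For $1<p\le2$, both the total and the orthogonal $l_p$ problems have $q\ge2$, so any fixed number of power steps may be used. If $1<p\le 2$ and $q<2$, convergence with several inner steps is secured by using (2.2) in place of (2.1). For the total $l_p$ problem with $2<p<3$, Theorem 4 shows that every $k\ge2$ can fail. No positive result is claimed here for $p>2$, or for the version of the method in which each eigenproblem is solved exactly.
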